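# Pearl or Halpern: An Axiomatic Dichotomy for Lewisian Counterfactuals with Conjunctive Antecedents in Finite Acyclic Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the counterfactuals obtained by comparing worlds according to the laws they break and the facts they change. The models are finite, acyclic and deterministic, and antecedents are conjunctions of atomic events. Similarity is a strict partial order, defined at least on every model whose arrows follow a fixed dense time order. We impose five postulates, none of which mentions interventions: dominance, independence, no backtracking, propagation and neutrality.

We prove that exactly two semantics satisfy them. In the first, the closest world is the one produced by Pearl's intervention. In the second, the closest worlds are the witnesses of Halpern's modified definition of actual cause. If similarity must be total, only the first remains. If it must also serve models whose arrows run against time, only the second remains, and minimal counterfactual dependence then coincides with actual cause. We also refute a recent reduction of actual cause to Lewisian counterfactuals, and show that its formula is correct under the second semantics.

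## 1 Introduction

For Lewis, a counterfactual is true when its consequent holds in the antecedent worlds most similar to ours [11], and causation is to be analysed through such counterfactuals [12]. Similarity weighs violations of law against differences in particular fact. The weighing should keep counterfactuals from backtracking, and it should do so without a built-in direction of time [13].

Causal reasoning in AI took a different route. Pearl evaluates a counterfactual by an intervention, which replaces some equations of a causal model [17]. Halpern's modified definition of actual cause adds a second device: further variables may be held at their actual values while the intervention is made [6]. Both devices are stipulated.

Aguilera-Ventura, Liu, Lorini and Rozplokhas [1] proposed to do without them. They split a state into laws and facts, and count a state as closer when it retains more of both. They claim that actual cause then reduces to ordinary counterfactual dependence. The claim is false as stated, because their relation backtracks and makes effects into causes of their causes (Example 1).

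Their decomposition nevertheless makes it possible to ask a general question. Among all the ways of computing similarity from laws and facts, which avoid backtracking, and what notions of cause do they yield?

We answer this question for finite acyclic deterministic models and conjunctive antecedents. A *standard of similarity* assigns a strict partial order to each model in its domain. The domain must contain every model whose arrows point forward in a dense time order. We require the following.

1. A world that retains more of both laws and facts is closer.
2. The comparison of two worlds depends only on how those two depart from the actual laws and facts.
3. Suppositions made downstream do not affect what would hold upstream.
4. If the first of a row of dominoes fell, the last might fall.
5. Isomorphic models satisfy corresponding counterfactuals.

Theorem 1 shows that these postulates leave exactly two possibilities, Pearl's and Halpern's. Thus both interventions and the holding fixed of actual values can be derived from assumptions that mention neither.

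Two further demands of Lewis separate the possibilities. A total similarity order forces Pearl's semantics. A standard that works for both directions of time forces Halpern's. Under the postulates the two demands are therefore incompatible. The second of them gives a strong form of the thesis of [1]: every such standard makes minimal counterfactual dependence coincide with actual cause.

Section 2 reviews related work. Section 3 introduces the framework and the postulates. Section 4 states the classification, and Section 5 applies it to actual cause. The appendices contain the proofs.

## 2 Related Work

Galles and Pearl [4], Halpern [5] and Zhang [20] compare interventionist conditionals with those of Lewis. In particular, each acyclic model has a similarity ordering that reproduces its interventions [5]; see also [8]. Hiddleston [9] and Marti and Pinosio [14] obtain particular notions of closeness from causal models. These works construct orderings or compare logics. Our theorem concerns all orderings that satisfy given postulates, and agreement with interventions is not among its assumptions.

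Halpern and Pass [7] transfer Halpern's definition to general counterfactual structures. They keep its existential quantifier over a true condition that is held fixed. The aim of absorbing this quantifier into a might-conditional is due to [1], our closest predecessor. We also take from [1] the dominance relation and the formula of Theorem 2.

Morreau [16] and Kroedel and Huber [10] apply Arrow's theorem [2] to the aggregation of respects of similarity. Our dominance and independence postulates follow that tradition. Our orders, however, may be partial, and the worlds being compared are constrained by structural equations. The outcome is a classification with two solutions.

Informal difficulties with minimal change are well known. McCain and Turner [15] argue that undirected constraints cannot do the work of causal rules. Elga [3] objects to Lewis's account of temporal asymmetry. Woodward [19] observes that one miracle at a common cause can be cheaper than several miracles at its effects, and our proof of Theorem 1(b) uses a variant of this configuration.

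## 3 Formal Framework

We adapt the equational states of [1], allowing arbitrary finite ranges and leaving the similarity relation open.

### 3.1 Semantics

Let $\mathbb P$ be a countably infinite set of variables with a dense linear order $<$ without endpoints, read "earlier than".

**Definition 1 (State).** A state $S=(C,V)$ has a finite set of variables $N\subset\mathbb P$. Each $p\in N$ has a finite range of at least two natural numbers and a set of parents in $N$. The parent graph is acyclic. The causal base $C$ contains one law $p=f_p$ for each $p$, where $f_p$ maps the values of the parents of $p$ into its range. The actual valuation $V$ is the unique solution of $C$.

A state is *forward* if every parent is earlier than its child, and *backward* if every parent is later than its child.

Exogenous variables are fixed and substituted into the laws. This has the effect of adding their values to every antecedent, as is done in [1]. A constant law $p=0$ can be read as $p=e$ for an exogenous $e$ with value $0$.

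A set $K\subseteq N$ is *closed* if it contains the parents of its members. We then write $S|K$ for the state restricted to $K$.

A *world* $w$ of $S$ assigns to each variable a value in its range. We call $f_p(w)$ the value *prescribed* for $p$ at $w$. The variable $p$ is *changed* in $w$ if $w(p)\ne V(p)$, and *broken* in $w$ if $w(p)\neq f_p(w)$. This gives four cases.

| | not broken | broken |
|---|---|---|
| **not changed** | idle | frozen |
| **changed** | propagated | spontaneous |

**Definition 2 (Dominance).** A world $v$ dominates $w$ if $v\ne w$, $v(p)\in\{V(p),w(p)\}$ for every $p$, and every variable broken in $v$ is broken in $w$.

For Boolean ranges this is the strict similarity relation of [1], once each world is paired with the laws that it satisfies.

**Definition 3 (Standard of similarity).** A *domain* is a class of states containing all forward states. It is *two-way* if it also contains all backward states. A *standard* assigns to each state $S$ of a domain a strict partial order $\lhd_S$ on the worlds of $S$. We read $v\lhd_S w$ as "$v$ is closer to actuality than $w$". A standard is *total* if every $\lhd_S$ is the strict part of a total preorder.

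### 3.2 Language

A *formula* is a Boolean combination of atoms $p=a$, with $a$ in the range of $p$. A *term* $\alpha$ is a possibly empty conjunction of atoms on distinct variables, and $\mathrm{var}(\alpha)$ is the set of these variables.

Let $\mathrm{Closest}_S(\alpha)$ be the set of $\lhd_S$-minimal worlds satisfying $\alpha$. We call them *$\alpha$-closest*. Then

$$S\models\alpha\mathrel{\Box\!\!\to}\omega\quad\text{iff}\quad\text{every world in }\mathrm{Closest}_S(\alpha)\text{ satisfies }\omega .$$

The might-conditional $\alpha\mathrel{\Diamond\!\!\to}\omega$ abbreviates $\neg(\alpha\mathrel{\Box\!\!\to}\neg\omega)$. Throughout the paper, antecedents are terms and conditionals are not nested.

For Boolean variables we write $p$ for $p=1$ and $\neg p$ for $p=0$. We identify a Boolean world with its set of true variables.

**Example 1 (Dominance backtracks).** We work in the original semantics of [1]. Take $C=\{a\leftrightarrow e,\ b\leftrightarrow a\}$ and $V=\{e,a,b\}$, with $e$ exogenous. According to Theorem 12 of [1], $b$ is an actual cause of $a$ iff

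$$b\ \wedge\ \big((\neg b\wedge e)\mathrel{\Diamond\!\!\to}\neg a\big)\ \wedge\ (e\mathrel{\Box\!\!\to}a).$$

The first conjunct is true. So is the third, since the closest $e$-states have valuation $V$.

For the second, consider the state $(\{b\leftrightarrow a\},\{e\})$. A state that satisfies $\neg b\wedge e$ and is at least as similar must retain $b\leftrightarrow a$. It therefore makes both $a$ and $b$ false and cannot retain $a\leftrightarrow e$, so it is not strictly more similar. The second conjunct is thus true as well.

Yet no intervention on $b$ changes $a$. Hence Theorem 12 of [1] fails, as does the Lemma 11 on which it rests.

### 3.3 Postulates

The *record* of a world lists its departures from actuality:

$$\mathrm{rec}_S(w)=\{(p,\,V(p),\,w(p),\,f_p(w)) : p\text{ is not idle in }w\}.$$

For $n\geq1$, a *row* $D_n$ is a Boolean state with variables $p_0,\dots,p_n$ and laws $p_0=0$ and $p_i=p_{i-1}$ for $i\ge1$. Whenever we display laws, the parents are the variables that they mention.

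An *isomorphism* of states consists of a bijection of variables and bijections of their ranges that preserve parents and laws. It need not preserve time.

**Definition 4 (Admissibility).** A standard is admissible if the following hold on its domain.

- **P1 (Dominance).** If $v$ dominates $w$, then $v\lhd_S w$.
- **P2 (Independence).** If $\mathrm{rec}_S(v)=\mathrm{rec}_T(v')$ and $\mathrm{rec}_S(w)=\mathrm{rec}_T(w')$, then $v\lhd_S w$ iff $v'\lhd_T w'$.
- **P3 (No backtracking).** Let $K$ be closed, $\alpha$ a term over $K$, $\beta$ a term over $N\setminus K$, and $\omega$ a formula over $K$. Then $S\models(\alpha\wedge\beta)\mathrel{\Box\!\!\to}\omega$ iff $S\models\alpha\mathrel{\Box\!\!\to}\omega$.
- **P4 (Propagation).** Every row $D_n$ satisfies $p_0\mathrel{\Diamond\!\!\to}p_n$.
- **P5 (Neutrality).** Isomorphic states satisfy corresponding conditionals.

P2 makes precise the idea that similarity is computed from miracles and mismatches. It allows a standard to count them, weigh them, compare them by inclusion, and consider their times and sizes. It forbids consulting the rest of the causal model.

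P3 says that a part of the system with no inputs from the rest is unaffected by suppositions about the rest. P4 concerns only the simplest causal chains. P5 constrains the verdicts, so the order itself may still use time.

## 4 Classification

### 4.1 Two Semantics

For a term $\alpha$, define

$$I_S(\alpha)=\{w\models\alpha:\text{no variable outside }\mathrm{var}(\alpha)\text{ is broken in }w\},$$

$$H_S(\alpha)=\{w\models\alpha:\text{no variable outside }\mathrm{var}(\alpha)\text{ is spontaneous in }w\}.$$

By acyclicity $I_S(\alpha)$ has exactly one member, the result of Pearl's intervention $\alpha$.

The members of $H_S(\alpha)$ are the results of intervening with $\alpha$ while holding some set of other variables at their actual values. Indeed, every such result is in $H_S(\alpha)$, and any $w\in H_S(\alpha)$ is obtained by holding its frozen variables outside $\mathrm{var}(\alpha)$. These are the witness worlds of Halpern's definition.

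A standard has *Pearl's semantics* if $\mathrm{Closest}_S(\alpha)=I_S(\alpha)$ for all $S$ in its domain and all terms $\alpha$. It has *Halpern's semantics* if the same holds with $H_S(\alpha)$.

**Definition 5 (Two standards).**

1. On all states, let $v\lhd^H w$ iff $v(p)\in\{V(p),w(p)\}$ for every $p$, and $v(p)\neq w(p)$ for some $p$ that is spontaneous in $w$.
2. On forward states, let $p$ be the earliest variable at which distinct worlds $v$ and $w$ differ. It has the same prescribed value in both. List its range with the prescribed value first, then the actual value if different, then the others in numerical order. Let $v\lhd^I w$ iff $v(p)$ precedes $w(p)$ in this list.

Under $\lhd^H$, one moves closer by undoing changes, at least one of which violated its law. The order $\lhd^I$ expresses the familiar preference for late miracles (compare [13, 5]).

**Proposition 1.** *The standard $\lhd^H$ is admissible on the domain of all states and has Halpern's semantics. The standard $\lhd^I$ is admissible and total on the domain of forward states and has Pearl's semantics.*

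### 4.2 The Dichotomy

Our main result is that no third semantics is admissible.

**Theorem 1.** *Let $\lhd$ be an admissible standard, on any domain.*

- *(a) It has either Pearl's semantics or Halpern's semantics.*
- *(b) If its domain is two-way, it has Halpern's semantics.*
- *(c) If it is total, it has Pearl's semantics.*

*In particular, no admissible standard on a two-way domain is total.*

The choice in (a) is global. To know the closest worlds for every term in every state, it suffices to know whether the second of two dominoes might have stayed up had the first fallen.

We outline the proof of (a). First, every closest world belongs to $H_S(\alpha)$. Suppose that in some state a member of $H_S(\alpha)$ fails to be closest. At the first point where it differs from a closest world that beats it, the standard has chosen between freezing a variable and letting a change propagate.

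We add variables that detect this choice, and use P2 and transitivity to transport it to other states. A preference for freezing would stop a row of dominoes, against P4. A preference for propagation spreads to a fork, then to a single edge, and from there to every state. This gives Pearl's semantics.

### 4.3 The Role of the Assumptions

**Proposition 2.** *Theorem 1(a) fails if any one of P1–P5 is omitted.*

A record tells us which variable each broken law belongs to. The relation of [1] makes no use of this information. The next proposition shows that Example 1 cannot be repaired on a two-way domain just by reweighting facts and undirected laws.

Call a standard *undirected* if, among states with the same variables, ranges and actual valuation, the comparison of $v$ and $w$ depends only on $v$, $w$ and the sets of laws that they violate, with laws taken up to logical equivalence.

**Proposition 3.** *No undirected standard on a two-way domain satisfies P1, P3 and P4.*

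## 5 Actual Cause

We recall Halpern's modified definition [6]. Let the term $\lambda$ and the formula $\omega$ be true at $V$. Then $\lambda$ is an *actual cause* of $\omega$ if $\mathrm{var}(\lambda)$ is a minimal set $X$ with the following property: some intervention on $X$, with some set of other variables held at their actual values, makes $\omega$ false. If no variables may be held, we obtain the *but-for causes*.

The corresponding Lewisian notion uses conditionals alone.

**Definition 6 (Lewisian cause).** A formula $\omega$ *depends on* $X$ if $S\models\lambda'\mathrel{\Diamond\!\!\to}\neg\omega$ for some term $\lambda'$ with $\mathrm{var}(\lambda')=X$. A term $\lambda$ is a *Lewisian cause* of $\omega$ if both are true at $V$ and $\mathrm{var}(\lambda)$ is a minimal set on which $\omega$ depends.

**Theorem 2.** *Under an admissible standard, the Lewisian causes are either the but-for causes throughout the domain, or the actual causes throughout the domain.*

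*If the domain is two-way, they are the actual causes. In that case, in a Boolean state $S$ of the domain, a nonempty term $\lambda$ is an actual cause of $\omega$ iff*

$$S\models\lambda\ \wedge\ (\overline\lambda\mathrel{\Diamond\!\!\to}\neg\omega)\ \wedge\bigwedge_{\mathrm{var}(\lambda')\subsetneq\mathrm{var}(\lambda)}(\lambda'\mathrel{\Box\!\!\to}\omega),$$

*where $\overline\lambda$ negates every literal of $\lambda$.*

This is the formula proposed in [1]. It is therefore correct under $\lhd^H$, and under every other admissible standard on a two-way domain.

**Example 2 (Suzy and Billy).** Suzy and Billy both throw a rock. Suzy's hits the bottle first and shatters it. The laws are

$$st=1,\quad bt=1,\quad sh=st,\quad bh=bt\wedge\neg sh,\quad bs=sh\vee bh .$$

In the world $\{bt\}$, the variables $sh$ and $bs$ are propagated and $bh$ is frozen. Under Halpern's semantics this world is $\neg st$-closest, so $st$ is a cause of $bs$.

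In a $\neg bt$-closest world, none of $st$, $sh$ and $bs$ changes, since the first of them to change would be spontaneous. So $bt$ is not a cause of $bs$. For the same reason $\neg bs\mathrel{\Box\!\!\to}st$ holds, and the shattering is not a cause of the throw.

## 6 Conclusion

For finite acyclic models and conjunctive antecedents, five postulates on similarity determine the counterfactuals up to one binary choice. A total order gives interventions and but-for causes. A standard that serves both directions of time gives Halpern's actual causes.

The result does not reduce causation to non-causal notions, since laws are attached to variables and P3 refers to the causal graph. It also determines the closest worlds for terms, rather than the whole order. Disjunctive antecedents, cyclic models and probabilistic laws remain to be classified.

# Appendices

We use three elementary facts throughout.

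- By finiteness and transitivity, if an $\alpha$-world is not $\alpha$-closest, then some $\alpha$-closest world is closer than it.
- Every set of assignments is defined by a formula. So P3 says that $\mathrm{Closest}_S(\alpha\wedge\beta)$ and $\mathrm{Closest}_S(\alpha)$ have the same set of restrictions to $K$, and P5 says that isomorphisms preserve closest worlds.
- Under P2, a record-preserving bijection from the $\alpha$-worlds of $S$ to the $\alpha'$-worlds of $T$ maps $\mathrm{Closest}_S(\alpha)$ onto $\mathrm{Closest}_T(\alpha')$.

We write $w[p:=a]$ for $w$ with the value of $p$ replaced by $a$.

## A Proof of Proposition 1

**The standard $\lhd^H$.** The relation is irreflexive. If $u\lhd^H v\lhd^H w$, then $u(p)\in\{V(p),w(p)\}$ for all $p$. Moreover, a spontaneous variable of $w$ that has its actual value in $v$ also has it in $u$. So the relation is transitive. It is determined by the two records, which gives P2.

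For P1, let $v$ dominate $w$. Choose $p$ at which they differ while agreeing on all parents of $p$. Then $v(p)=V(p)\ne w(p)$. If $p$ were not broken in $w$, it would be broken in $v$, contradicting dominance. So $p$ is spontaneous in $w$, and $v\lhd^H w$.

If an $\alpha$-world $w$ has a spontaneous variable $p\notin\mathrm{var}(\alpha)$, then $w[p:=V(p)]$ is a closer $\alpha$-world. If it has none, every closer world violates $\alpha$. Hence the $\alpha$-closest worlds form $H_S(\alpha)$, and P4 and P5 follow.

For P3, the restrictions of $H_S(\alpha\wedge\beta)$ to $K$ lie in $H_{S|K}(\alpha)$. Every member of the latter set arises in this way: extend it by the values given in $\beta$ and by actual values elsewhere. So the set of restrictions does not depend on $\beta$.

**The standard $\lhd^I$.** This is a lexicographic order on the leaves of a tree, so it is linear. The earliest difference between two worlds, together with the actual and prescribed values there, can be read from their records. This gives P2.

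If $v$ dominates $w$, then, as above, their earliest difference $p$ is spontaneous in $w$ and $v(p)=V(p)$. This gives P1.

The member of $I_S(\alpha)$ has the prescribed value at its earliest difference from any other $\alpha$-world. It is therefore the unique $\alpha$-closest world, and P3–P5 follow. ∎

## B Proof of Theorem 1

Fix an admissible standard. Call a state *normal* if it is forward and its actual valuation is constantly $0$. Every state is isomorphic to a normal one, so by P5 it suffices to prove (a) for normal states. All states in B.1–B.3 are normal.

In a normal state, the earliest changed variable of a world has prescribed value $0$, and all earlier variables are idle.

### B.1 Some Preliminaries

**Lemma 1 (Locality).** *Let $K$ be closed in $S$, let $\alpha$ be a term over $K$, and let $\beta$ be a term over $N\setminus K$.*

- *(a) The restrictions to $K$ of the worlds in $\mathrm{Closest}_S(\alpha\wedge\beta)$ form exactly $\mathrm{Closest}_{S|K}(\alpha)$.*
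- *(b) If $u\lhd_S w$, both satisfy $\alpha$, and they agree outside $K$, then $w|K$ is not $\alpha$-closest in $S|K$.*

*Proof.* (a) Add a Boolean variable $s$, earlier than all of $N$, with law $s=0$. For each $p\in N\setminus K$, let the new law prescribe $f_p$ if $s=0$, and $0$ if $s=1$. Call this state $T$, and let $T'=T|(K\cup\{s\})$. Let $\gamma$ be the term setting all of $N\setminus K$ to $0$. Consider the sequence

$$(S,\ \alpha\wedge\beta),\quad(T,\ \alpha\wedge\beta\wedge\neg s),\quad(T,\ \alpha\wedge\gamma\wedge s),\quad(T',\ \alpha\wedge s),\quad(T',\ \alpha\wedge\neg s),\quad(S|K,\ \alpha).$$

The closest worlds of consecutive pairs have the same restrictions to $K$. For the first, third and fifth steps this follows from P2, since only idle variables are added or removed. For the second and fourth it follows from P3, by comparing both antecedents with $\alpha$.

(b) Let $\beta$ fix all variables outside $K$ as in $w$. Then $w$ is not $(\alpha\wedge\beta)$-closest, and it is the only $\beta$-world with restriction $w|K$. Apply (a). ∎

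**Lemma 2.**

- *(a) $\mathrm{Closest}_S(\alpha)\subseteq H_S(\alpha)$.*
- *(b) If $w(p)\neq0$ and $f_p(w)=0$, then $w[p:=0]\lhd_S w$.*
- *(c) In a row $D_n$, the world with all variables true is $p_0$-closest.*

*Proof.* (a) Suppose that $w$ is $\alpha$-closest and that $p\notin\mathrm{var}(\alpha)$ is spontaneous in $w$. The variables up to and including $p$ form a closed set. By Lemma 1(a) we may restrict $S$, $w$ and $\alpha$ to this set, so that $p$ has no children. Then $w[p:=0]$ satisfies $\alpha$ and dominates $w$, contradicting P1.

(b) Let $\alpha$ fix every variable except $p$ as in $w$. The only member of $H_S(\alpha)$ is $w[p:=0]$. By (a) it is the only $\alpha$-closest world, so it is closer than $w$.

(c) By P4, some $p_0$-closest world makes $p_n$ true. By (a), it makes $p_{i-1}$ true whenever it makes $p_i$ true. ∎

### B.2 Excluding a Witness

For $k\geq1$, let $Q_k$ be the Boolean state with laws

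$$x=0,\qquad r=x,\qquad y_i=x\wedge\neg r\quad(1\le i\le k),$$

and let $q_k$ be its world $\{x,y_1,\dots,y_k\}$. By P5, whether $q_k$ is $x$-closest does not depend on which variables are used.

**Lemma 3.** *Suppose that $w\in H_S(\alpha)$ is not $\alpha$-closest. Then:*

- *(a) there are a variable $r\notin\mathrm{var}(\alpha)$ that is frozen in $w$, and an $\alpha$-world $w'\lhd_S w$ that agrees with $w$ on all variables earlier than $r$;*
- *(b) for some $k\ge1$, the world $q_k$ is not $x$-closest in $Q_k$.*

*Proof.* The actual world dominates all others, so $w$ is not the actual world. Let $x$ be the earliest changed variable of $w$.

*Step 1: adding detectors.* For each $p\in N$ with $p\geq x$, add a Boolean variable $z_p$ that is later than $p$ and earlier than every later member of $N$. Its law prescribes $1$ iff all variables of $N$ up to and including $p$ have the values that they have in $w$. The resulting state $S^+$ is normal because $w(x)\neq0$.

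Let $\zeta$ be the term setting every $z_p$ to $1$. For a world $v$ of $S$, let $v^+$ be its extension satisfying $\zeta$. Every $z_p$ is propagated in $w^+$. The spontaneous variables of $w^+$ are therefore those of $w$, and they belong to $\mathrm{var}(\alpha)$.

The set $N$ is closed in $S^+$. By Lemma 1(a), the $(\alpha\wedge\zeta)$-closest worlds are the $v^+$ with $v\in\mathrm{Closest}_S(\alpha)$. So there is such a $v$ with

$$v^+\lhd_{S^+}w^+ .$$

Let $r$ be the earliest variable at which $v$ and $w$ differ, and put $c=f_r(v)=f_r(w)$. Then $r\notin\mathrm{var}(\alpha)$. Both worlds are in $H_S(\alpha)$, using Lemma 2(a) for $v$, so $v(r)$ and $w(r)$ both lie in $\{0,c\}$. Hence $c\neq0$, and $r$ is frozen in one world and propagated in the other. Since $c\neq0$, some variable earlier than $r$ is changed in $w$. Thus $x<r$.

For each variable $p$ of $S^+$, write $a_p$ for its prescribed value at $w^+$. In particular $a_r=c$.

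*Step 2: simplifying the closer world.* Put $z=z_r$, which is the variable immediately after $r$ in $S^+$. Form $T$ from $S^+$ by letting each variable later than $z$ follow its old law if $z=1$, and be prescribed $0$ if $z=0$. The records of $v^+$ and $w^+$ are unchanged, so $v^+\lhd_T w^+$.

At $v^+$, the variable $z$ is prescribed $0$. Set it to $0$. All later variables are now prescribed $0$. One at a time, set to $0$ those of them that are currently nonzero and are not spontaneous in $w^+$. By Lemma 2(b), each of these moves gives a closer world. By transitivity, the final world $u$ satisfies $u\lhd_T w^+$.

Since $v$ and $w$ agree on $\mathrm{var}(\alpha)$, the world $u$ is as follows.

| variable $p$ | value in $u$ | prescribed value at $u$ |
|---|---|---|
| $p<r$ | $w^+(p)$ | $a_p$ |
| $p=r$ | $v(r)$ | $a_r$ |
| $p>r$, spontaneous in $w^+$ | $w^+(p)$ | $0$ |
| any other $p>r$ | $0$ | $0$ |

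Thus $u$ and $w^+$ differ exactly at $r$ and at the later variables that are propagated in $w^+$.

*Step 3: changing the laws.* Define a state $R$ on the variables $p\geq x$ of $S^+$. The omitted variables are idle in both $u$ and $w^+$, and we keep these names for the restricted worlds. The laws of $R$ are:

- $x$ is prescribed $0$;
- for $x<p\le r$, the variable $p$ is prescribed $a_p$ if $x\neq0$, and $0$ otherwise;
- for $p>r$, the variable $p$ is prescribed $a_p$ if $x\neq0$ and $r$ has the value $w(r)$, and $0$ otherwise.

Give $x$ the range $\{0,w(x)\}$ and $r$ the range $\{0,c\}$. Give each variable $p$ propagated in $w^+$ the range $\{0,a_p\}$. Keep the other ranges.

The state $R$ is normal. The worlds $u$ and $w^+$ have the same records in $R$ as in $T$, so $u\lhd_R w^+$.

*Step 4: $r$ is frozen in $w$.* Suppose instead that it is propagated. Let $x=p_0<p_1<\dots<p_n$ list $x$ and the variables propagated in $w^+$. This list includes $r$.

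Form $R'$ from $R$ by giving each $p_i$ with $i\geq1$ the single parent $p_{i-1}$. Its law prescribes $a_{p_i}$ if $p_{i-1}\ne0$, and $0$ otherwise. In $w^+$ all the $p_i$ are nonzero, and in $u$ exactly those earlier than $r$ are nonzero. So both records are unchanged, and $u\lhd_{R'}w^+$.

The set $K=\{p_0,\dots,p_n\}$ is closed in $R'$, and $R'|K$ is isomorphic to $D_n$. The worlds $u$ and $w^+$ agree on $x$ and outside $K$. By Lemma 1(b) and P5, the all-true world of $D_n$ is not $p_0$-closest. This contradicts Lemma 2(c).

*Step 5: conclusion.* Let $\alpha'$ extend $\alpha$ by the values of $w$ on all variables of $N$ earlier than $r$. Both $v^+$ and $w^+$ satisfy $\alpha'$. By Lemma 1(b) in $S^+$, with $K=N$, the world $w$ is not $\alpha'$-closest in $S$. Together with Step 4, this proves (a).

For (b), let $Y$ be the set of variables later than $r$ that are propagated in $w^+$. It contains $z$. The set $K=\{x,r\}\cup Y$ is closed in $R$. Since $w(r)=0$, the state $R|K$ is isomorphic to $Q_{|Y|}$, and $w^+|K$ corresponds to $q_{|Y|}$. The worlds $u$ and $w^+$ agree on $x$ and outside $K$. Lemma 1(b) and P5 give (b). ∎

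**Lemma 4.** *If $v\lhd_S w$, then $v$ and $w$ differ at some variable broken in $w$.*

*Proof.* Suppose not, and let $\alpha$ fix exactly the broken variables of $w$ at their values in $w$. Then $w\in H_S(\alpha)$, and $v$ shows that $w$ is not $\alpha$-closest. Lemma 3(a) gives a frozen variable of $w$ outside $\mathrm{var}(\alpha)$, which is impossible. ∎

### B.3 From One Excluded Witness to Interventions

Let $F$ be the Boolean *fork* with laws $x=0$, $r=x$ and $r'=x$.

**Lemma 5.** *If $q_k$ is not $x$-closest in $Q_k$, then $\{x\}$ is not $x$-closest in $F$.*

*Proof.* We first show the following.

> (∗) Suppose that $K=\{x,r\}\cup Y$ is closed in a Boolean state, that the restriction to $K$ is a copy of $Q_k$, and that $w|K=q_k$. Then $(w\setminus Y)\cup\{r\}$ is closer than $w$.

Let $\beta$ fix all variables outside $K$ as in $w$. By Lemma 1(a), $w$ is not $(x\wedge\beta)$-closest. Take an $(x\wedge\beta)$-closest $v\lhd w$. The only broken variable of $w$ that this antecedent leaves free is $r$, so $r\in v$ by Lemma 4. Then $v\cap Y=\emptyset$ by Lemma 2(a). This proves (∗).

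Now take variables $x<r<r'<y_1<\dots<y_k<y'_1<\dots<y'_k$. Put $Y=\{y_1,\dots,y_k\}$ and $Y'=\{y'_1,\dots,y'_k\}$. Let $T$ have the laws of $F$ together with

$$y_1=x\wedge(\neg r\vee r'),\qquad y_i=x\wedge\neg r\ \ (2\le i\le k),\qquad y'_i=x\wedge\neg r'\ \ (1\le i\le k).$$

Consider the worlds

$$w_0=\{x\}\cup Y\cup Y',\qquad w_1=\{x,r\}\cup Y',\qquad w_2=\{x,r,r'\}.$$

Replacing the law of $y_1$ by $y_1=x\wedge\neg r$ leaves the records of $w_0$ and $w_1$ unchanged. In the modified state, (∗) gives $w_1\lhd w_0$. So $w_1\lhd_T w_0$ by P2. In $T$ itself, (∗) applied to $\{x,r'\}\cup Y'$ gives $w_2\lhd_T w_1$. Hence $w_2\lhd_T w_0$.

Let $T'$ have the laws of $F$, and let each variable after $x$ in the sequence $x,y_1,\dots,y_k,y'_1,\dots,y'_k$ copy its predecessor. In both $T$ and $T'$:

- at $w_0$, exactly the variables other than $x$ are prescribed $1$;
- at $w_2$, exactly $r$, $r'$ and $y_1$ are prescribed $1$.

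So $w_2\lhd_{T'}w_0$ by P2, and $w_0$ is not $x$-closest in $T'$.

By P5, the same holds in an isomorphic normal copy $T''$ in which $r$ and $r'$ are later than all other variables. We keep the same names there. We have $w_0\in H_{T''}(x)$, and the only frozen variables of $w_0$ are $r$ and $r'$. By Lemma 3(a), some closer world agrees with $w_0$ on $\{x\}\cup Y\cup Y'$. Lemma 1(b), with $K=\{x,r,r'\}$, now shows that $\{x\}$ is not $x$-closest in $F$. ∎

**Lemma 6.** *If $q_k$ is not $x$-closest in $Q_k$, then $\{p_0\}$ is not $p_0$-closest in $D_1$.*

*Proof.* Suppose that $\{p_0\}$ is $p_0$-closest. The restriction of $Q_{k+1}$ to $\{x,r\}$ is a copy of $D_1$. By Lemma 1(a), $Q_{k+1}$ therefore has an $x$-closest world $w$ with $r\notin w$.

If $w$ contained $k$ of the $y_i$, then restricting to these and to $x$ and $r$ would make $q_k$ $x$-closest in $Q_k$. So $w$ omits two of them, say $y$ and $y'$.

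The world $w$ is also $(x\wedge\neg r)$-closest. Replace the law of every $y_i$ by $y_i=x$. This preserves the records of all $(x\wedge\neg r)$-worlds, so $w$ remains $(x\wedge\neg r)$-closest.

In the new state, $\{x,y,y'\}$ is closed and carries a copy of $F$. By Lemma 1(a), $\{x\}$ is $x$-closest in $F$. This contradicts Lemma 5. ∎

**Lemma 7.** *If $\{p_0\}$ is not $p_0$-closest in $D_1$, then $\mathrm{Closest}_S(\alpha)=I_S(\alpha)$ for every normal $S$ and every term $\alpha$.*

*Proof.* Closest worlds exist and $I_S(\alpha)$ is a singleton. By Lemma 2(a), it thus suffices to show that an $\alpha$-closest world $w$ has no frozen variable $r\notin\mathrm{var}(\alpha)$.

Suppose it has one. By Lemma 1(a) we may assume that $r$ is the last variable of $S$. Put $c=f_r(w)\ne0$ and $w'=w[r:=c]$. Let $x<r$ be the earliest changed variable of $w$.

Define a state $R$ on the variables $p\geq x$ of $S$. The variable $x$ is prescribed $0$. Each $p>x$ is prescribed the constant $f_p(w)$ if $x\neq0$, and $0$ otherwise. Give $x$ the range $\{0,w(x)\}$ and $r$ the range $\{0,c\}$, and keep the other ranges. Since $r$ is last, $w$ and $w'$ have the same records in $R$ as in $S$.

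The set $\{x,r\}$ is closed in $R$ and carries a copy of $D_1$. Consider the term that fixes every variable of $R$ except $r$ as in $w$. Its only worlds are $w$ and $w'$, and by Lemma 1(a) the world $w$ is not closest for it. So $w'\lhd_R w$, and hence $w'\lhd_S w$ by P2. Since $w'\models\alpha$, this is a contradiction. ∎

### B.4 Completion of the Proof

**(a)** By Lemma 2(a), $\mathrm{Closest}_S(\alpha)\subseteq H_S(\alpha)$ for all normal $S$ and all terms $\alpha$. If equality always holds, the standard has Halpern's semantics on normal states. Otherwise Lemmas 3(b), 6 and 7 show that it has Pearl's semantics on normal states. P5 extends either conclusion to the whole domain.

**(b)** Suppose that the domain is two-way and that the standard has Pearl's semantics. Take Boolean variables $a<b<c<d$. Let $S$ be the forward state and $T$ the backward state with laws

$$S:\quad a=0,\quad b=0,\quad c=b\wedge\neg a,\quad d=b\wedge\neg a;$$

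$$T:\quad d=0,\quad c=0,\quad b=c\wedge\neg d,\quad a=c\wedge\neg d.$$

In $S$, the unique $(c\wedge d)$-closest world is $\{c,d\}$, and the unique $b$-closest world is $\{b,c,d\}$. Therefore

$$\{c,d\}\lhd_S\{b,c,d\}\lhd_S\{a,b\}.$$

Symmetrically, $\{a,b\}\lhd_T\{a,b,c\}\lhd_T\{c,d\}$.

In both states, every variable is prescribed $0$ at $\{a,b\}$ and at $\{c,d\}$. So each of these two worlds has the same record in $S$ as in $T$. By P2, each is closer than the other in $S$, which is impossible. Part (a) leaves Halpern's semantics.

**(c)** Suppose that the standard is total and has Halpern's semantics. Under a total preorder, any two worlds that are closest for the same antecedent are tied.

In $D_2$, both $\{p_0\}$ and $\{p_0,p_1,p_2\}$ are $p_0$-closest. Both $\{p_0,p_1,p_2\}$ and $\{p_0,p_2\}$ are $(p_0\wedge p_2)$-closest. So $\{p_0\}$ and $\{p_0,p_2\}$ are tied. But the former dominates the latter, contradicting P1. Part (a) leaves Pearl's semantics.

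The two semantics differ on $D_1$, so the last assertion of the theorem follows from (b) and (c). ∎

## C Proofs of Propositions 2 and 3

### C.1 Proof of Proposition 2

For each postulate we give a standard on the forward states that satisfies the other four and has neither semantics.

*Without P1.* Take the empty order. Every $\alpha$-world is then $\alpha$-closest.

*Without P2.* Use $\lhd^I$ on states whose ranges all have two elements, and $\lhd^H$ on the other states.

*Without P3.* Take dominance itself. P1, P2 and P5 are immediate. P4 holds because the all-true world is the only $p_0$-world of a row with no broken variable other than $p_0$. In $D_1$, the world $\{p_0,p_1\}$ is $p_1$-closest but does not belong to $H_{D_1}(p_1)$.

*Without P4.* Take Winslett's order [18], in which $v$ is closer than $w$ iff $v\ne w$ and $v(p)\in\{V(p),w(p)\}$ for all $p$. The unique $\alpha$-closest world keeps all actual values outside $\mathrm{var}(\alpha)$.

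*Without P5.* Let $v$ be closer than $w$ iff $v\lhd^I w$ and $v$ has no more changed variables than $w$. This is a strict partial order satisfying P1 and P2. We claim that the $\alpha$-closest worlds are the $\alpha$-worlds that, outside $\mathrm{var}(\alpha)$, obey the laws up to some time and keep actual values afterwards.

Any other $\alpha$-world has, outside $\mathrm{var}(\alpha)$, either a spontaneous variable or a frozen variable followed by a propagated one. In the first case, restoring the actual value gives a closer $\alpha$-world. In the second, we obtain one by giving the frozen variable its prescribed value and the propagated variable its actual value.

Conversely, let $w$ have the stated form and let $v\lhd^I w$ satisfy $\alpha$. Their earliest difference is frozen in $w$ and changed in $v$. From that point on, $w$ has no changes outside $\mathrm{var}(\alpha)$. So $v$ has more changed variables than $w$. This proves the claim.

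P3 and P4 follow from the claim. In the fork $F$ with $r<r'$, the world $\{x\}$ is $x$-closest and $\{x,r'\}$ is not. So the semantics is neither Pearl's nor Halpern's. ∎

### C.2 Proof of Proposition 3

Take Boolean variables $a<b<c<d$ and the states

$$S:\ a=0,\ b=a,\ c=b,\ d=0;\qquad\qquad T:\ d=0,\ c=d,\ b=c,\ a=b.$$

The first is forward, and the second is a backward row. Let $v=\{c,d\}$ and $w=\{b,c,d\}$. In both states, up to logical equivalence, $v$ violates exactly $\neg d$ and $b\leftrightarrow c$, while $w$ violates exactly $\neg d$ and $a\leftrightarrow b$. An undirected standard therefore compares $v$ and $w$ in the same way in $S$ and in $T$.

In $S$, P1 gives $\neg a\mathrel{\Box\!\!\to}\neg b$. By P3 with $K=\{a,b\}$, we get $(\neg a\wedge c\wedge d)\mathrel{\Box\!\!\to}\neg b$. The only worlds of this antecedent are $v$ and $w$, so $v\lhd_S w$.

In $T$, P4 gives a $d$-closest world containing $a$. It also contains $b$ and $c$: otherwise, making every variable after the first gap in the row false would give a dominating $d$-world. So $d\mathrel{\Diamond\!\!\to}(b\wedge c)$ holds. By P3 with $K=\{b,c,d\}$, so does $(d\wedge\neg a)\mathrel{\Diamond\!\!\to}(b\wedge c)$. Thus $w$ is $(d\wedge\neg a)$-closest, and $v\lhd_T w$ fails. This is a contradiction. ∎

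## D Proof of Theorem 2

Under Pearl's semantics, $\omega$ depends on $X$ iff some intervention on $X$ makes $\omega$ false. Under Halpern's semantics, by the description of $H_S$ in Section 4.1, $\omega$ depends on $X$ iff some intervention on $X$ does so with some other variables held at their actual values. The first two assertions now follow from Theorem 1(a) and (b).

For the formula, assume Halpern's semantics. The last conjunct says that $\omega$ depends on no proper subset of $\mathrm{var}(\lambda)$. Taking $\lambda'$ empty, it implies that $\omega$ is true at $V$. The middle conjunct implies that $\omega$ depends on $\mathrm{var}(\lambda)$. So the formula implies that $\lambda$ is an actual cause of $\omega$.

Conversely, let $\lambda$ be an actual cause of $\omega$. Then the first and last conjuncts hold. There are also a term $\lambda'$ with $\mathrm{var}(\lambda')=\mathrm{var}(\lambda)$ and a world $w\in H_S(\lambda')$ that falsifies $\omega$.

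Suppose that $\lambda'$ gives some variable $p$ its actual value. Then $p$ is not spontaneous in $w$, so $w\in H_S(\lambda'')$, where $\lambda''$ is $\lambda'$ with $p$ omitted. This contradicts minimality. Hence $\lambda'=\overline\lambda$, and the middle conjunct holds. ∎
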